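# Side Constraints and Externalities in Markets with Substitutes: Clearing Prices up to One Trade per Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Side constraints, and non-price attributes whose value depends on the outcome, can destroy market-clearing prices even when all goods are substitutes. We show that the damage is one trade per constraint, regardless of the number of goods and agents. We consider networks of indivisible bilateral trades with quasilinear substitutes valuations, in which cancelling a trade preserves feasibility. Valuations may depend in any Lipschitz way on $k$ statistics of the outcome and the prices. We prove that there are prices at which demand equals supply on all but at most $k$ trades. Each exceptional trade is charged to a different statistic that depends on it, and the statistics may count it fractionally. It follows that auctions with budgets and gross substitutes bidders have an equilibrium up to one item per bidder. It also follows that bid re-weighting implements any linear side constraints approximately, with an error of at most two trades per constraint when the constraints involve disjoint sets of trades. These bounds are tight. For linear side constraints we give a deterministic polytime algorithm, using demand queries, that loses a further logarithmic factor.

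## 1 Introduction

Marketplaces seldom maximize surplus alone. They also enforce budgets and market shares, and they care about attributes such as quality. Sandholm and Suri [24] proposed two devices for this: side constraints on the outcome, and re-weighting of bids. They showed that a long list of linear side constraints leaves clearing easy if bids can be accepted partially. If bids must be accepted whole, budgets alone make clearing $\mathcal{NP}$-complete, even with bids on single items.

These results do not say how much is lost by insisting on whole bids, whether prices can support a constrained outcome, or how the two devices are related. We answer these questions for markets with substitutes valuations in which trades can be cancelled. Substitutes is the standard condition under which an unconstrained market has clearing prices [17; 14; 15].

Our main result, Theorem 3.1, lets every valuation depend on $k$ statistics of the market, such as volumes, spending, or average quality. The dependence must be Lipschitz, but it need not be monotone or convex. We show that there are prices at which all agents optimize and at most $k$ trades fail to clear. Each of these trades is charged to its own statistic, so the error also stays local.

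We apply this to budgets at market prices (Theorem 4.1) and to linear side constraints (Theorem 4.2). These three theorems are existence results. Theorem 5.1 is a polytime counterpart for linear side constraints, with $O(\log n)$ exceptional trades per constraint in a market with $n$ possible trades.

Earlier work on equilibrium has taken three routes. One restricts the constraints or externalities so that exact equilibria or stable outcomes survive [19; 18; 23]. Another allocates lotteries [10; 13]. The third tolerates excess demand, with total error bounds that grow with the number of goods [25; 6; 22]. Our bound does not involve the number of goods. For additive bidders, integral equilibria exist after each budget is changed by at most the price of one item [5]. Theorem 4.1 gives a guarantee of the same kind for all gross substitutes valuations.

When values are additive and both sides of the market have matroid constraints, the rounding part of our problem is matroid intersection with linear constraints. This has been studied through multi-budget approximation [11], through randomized rounding that gives up a fraction of each total [7], and as fair representation [2]. A recent preprint [1] also treats fairness in matroid intersection. We claim no priority for that additive special case of Theorem 4.2. Our subject is prices, nonlinear valuations, and general feedback from the outcome to the valuations.

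Several ingredients are borrowed. Fixed points over parameterized valuations appear in [4], and multipliers that pace budgets in [8]. Generic perturbations are used to limit ties in [16]. Our algorithm combines iterative refinement [20] with the repeated halving used in necklace splitting [3]. The step that drives the main proof is a modified clearing condition, which makes a count of ties exact.

We first define the markets and prove the main theorem. We then turn to side constraints, and finally to computation.

## 2 Markets with Substitutes

In this section we define the model and record the one property of substitutes that the proofs use.

**Definition 1 (MARKET)** *There is a finite set of agents and a set $E$ of $n\ge2$ indivisible trades. Each trade has a buyer and a different agent as seller. Let $E_i$ be the set of trades involving agent $i$. She has a family of feasible bundles $S\subseteq E_i$, which contains the empty set and all singletons and is closed under taking subsets. She has a real valuation $v_i$ on this family.*

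*At prices $p\in\mathbb R^E$, her utility for $S$ is $v_i(S)$, minus the prices of her purchases in $S$, plus the prices of her sales in $S$. She* demands *the feasible bundles of highest utility. An* outcome *is a set $I\subseteq E$ such that every $I\cap E_i$ is feasible.*

The model covers auctions and exchanges, with one trade for each way of passing a unit from a seller to a buyer. An agent may both buy and sell.

The *holding vector* $h(S)\in\{0,1\}^{E_i}$ equals 1 on the purchases in $S$ and on the sales not in $S$. It lists the objects that the agent ends up with. Up to a constant, her utility is $v_i(S)-p\cdot h(S)$. Her *demand polytope* is the convex hull of the holding vectors of her demanded bundles.

**Definition 2 (SUBSTITUTES)** *A valuation is* substitutes *if, at all prices, every edge of the demand polytope is parallel to a unit vector or to the difference of two unit vectors.*

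This is the geometric form of gross substitutes, or $M^\natural$-concavity, as a function of the holding vector [9; 21]. For agents who both buy and sell, it is full substitutability [15]. It includes additive bids on single items with XOR-constraints on disjoint groups of the bidder's bids, or with quantity caps on nested groups. Adding a linear function, or multiplying by a positive number, preserves the property.

**Lemma 2.1** *Let $F$ be a nonempty face of the demand polytope of a substitutes valuation. There are disjoint nonempty sets $C\subseteq E_i$, called* blocks*, and integers $\kappa_C$, such that the affine hull of $F$ is defined by the equations $\sum_{e\in C}t_e=\kappa_C$.*

PROOF. The directions of $F$ are spanned by its edges. Form a graph on $E_i$ and one extra vertex $*$. Join $e$ to $f$ if some edge of $F$ is parallel to $\mathbf 1_e-\mathbf 1_f$. Join $e$ to $*$ if some edge is parallel to $\mathbf 1_e$.

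A vector is orthogonal to all edges of $F$ exactly when it is constant on each component and zero on the component of $*$. Take the other components as blocks. The sums are integers because the vertices of $F$ are integral. □

## 3 Valuations that Depend on the Outcome

In this section we let valuations react to the state of the market.

**Definition 3 (STATE)** *A state is a vector $\theta$ in a product $\Theta$ of $k$ compact intervals. Each value $v_i(S,\theta)$ is Lipschitz in $\theta$, and $v_i(\cdot,\theta)$ is substitutes for every $\theta$. Feasible bundles do not depend on $\theta$.*

*The* statistics *are the coordinates of a locally Lipschitz map*
$$\Phi:[0,1]^E\times\mathbb R^E\times\Theta\to\Theta .$$
*Statistic $j$ has a* scope *$T_j\subseteq E$: the value $\Phi_j(z,p,\theta)$ depends on $z$ only through the coordinates in $T_j$.*

Here $z_e$ is the extent to which trade $e$ is counted. Allowing $\Phi$ to depend on $\theta$ lets a statistic be defined implicitly.

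**Definition 4 (MATCHABLE)** *A set of trades is* matchable *if its members can be assigned to distinct statistics, each trade to a statistic whose scope contains it.*

A matchable set has at most $k$ members, and it contains no trade outside the scopes. If the scopes are disjoint, it has at most one trade in each.

**Theorem 3.1** *In every market satisfying Definitions 1–3, there are prices $p$, a state $\theta$, disjoint sets $I,Z\subseteq E$, and a vector $z\in[0,1]^E$, equal to 1 on $I$ and to 0 outside $I\cup Z$, such that:*

1. *$\theta=\Phi(z,p,\theta)$.*
2. *At $(p,\theta)$, each agent demands the bundle consisting of her sales in $I$ and her purchases in $I\cup Z$.*
3. *$Z$ is matchable.*
4. *Every trade belongs to some bundle that its seller demands at $(p,\theta)$.*

In particular $I$ is an outcome, and $Z$ is the entire excess demand.

Ordinarily, prices would make the buyer's and seller's holdings of each object sum to 1. We instead make the *larger* of the two holdings equal $1-\epsilon$. This forces most holdings to be nearly integral.

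PROOF. Rescale so that $\Theta=[0,1]^k$. Let $V$ bound all $|v_i(S,\theta)|$, and put
$$K=2V+1,\qquad L=2V+nK+1,\qquad \epsilon=\frac1{3n}.$$
Fix $\rho\in(0,1)$ and perturbations $\eta\in[0,\rho]^E$ and $\xi\in[0,\rho]^k$. In the perturbed market, the seller of $e$ receives $p_e$ and the buyer pays $p_e+\eta_e$. Let $Q_i(p,\theta)$ be agent $i$'s demand polytope in this market.

*Step 1: a fixed point.* For vectors $t^i\in[0,1]^{E_i}$, write $y_e$ for the buyer's coordinate of trade $e$ and $s_e$ for the seller's. By Kakutani's theorem, there are $t$, $p\in[-L,L]^E$, $z\in[0,1]^E$ and $\theta\in\Theta$ such that:

- $t^i\in Q_i(p,\theta)$ for every $i$;
- $p_e$ maximizes $p_e\,(\max\{y_e,s_e\}-1+\epsilon)$ over $[-L,L]$;
- $z_e$ maximizes $z_e(y_e-s_e)$ over $[0,1]$;
- $\theta=(1-\rho)\Phi(z,p,\theta)+\xi$.

Each of these correspondences has a closed graph and nonempty convex values, as the theorem requires.

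We claim that no price is at the boundary. If $p_e<-K$, the seller gains by cancelling $e$ from any bundle. Then $s_e=1$, which forces $p_e=L$, a contradiction. So all prices are at least $-K$. In particular none equals $-L$, and therefore $\max\{y_e,s_e\}\ge1-\epsilon$ for every $e$.

If $p_e>K$, the buyer gains by cancelling $e$ from any bundle. Then $y_e=0$, so $s_e\ge1-\epsilon$.

Now suppose that agent $i$ sells a trade priced at $L$. View $t^i$ as a lottery over demanded bundles. Each sale priced above $K$ has probability at most $\epsilon$, and $n\epsilon<1$. So some demanded bundle contains no such sale, and its utility is at most $V+nK$. Making only the sale priced at $L$ yields at least $L-V>V+nK$, a contradiction.

All prices are therefore interior, and
$$\max\{y_e,s_e\}=1-\epsilon\qquad\text{for every } e. \tag{1}$$

Let $I=\{e:z_e=1\}$ and $Z=\{e:0<z_e<1\}$. Let $c$ be the total number of blocks of the polytopes $Q_i(p,\theta)$. Let $\nu$ be the size of a largest matchable subset of $Z$.

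*Step 2: there are many blocks.* We claim that for almost all $(\eta,\xi)$, every such fixed point satisfies
$$n\le c+\nu. \tag{2}$$

By König's theorem, there are $Z_0\subseteq Z$ and $J\subseteq\{1,\dots,k\}$ with $|Z_0|+|J|=\nu$, such that $T_j\cap Z\subseteq Z_0$ for all $j\notin J$. Fix $I,Z,Z_0,J$ and each agent's family of demanded bundles. There are finitely many such choices.

Let $\pi^i$ be the price vector that agent $i$ faces. She is indifferent among her demanded bundles, so any two of them satisfy
$$\pi^i\cdot(h(S)-h(S'))=v_i(S,\theta)-v_i(S',\theta).$$
These equations determine the component of $\pi^i$ parallel to $Q_i$ as a fixed linear function of her values. By Lemma 2.1,
$$\pi^i=g_i(\theta)+\sum_{C}\tau_C\mathbf 1_C ,$$
where $g_i$ is a fixed Lipschitz map, the sum is over her blocks, and the $\tau_C$ are real numbers.

Now $p_e$ is the price that the seller faces, and $\eta_e$ is the buyer's price minus the seller's. So $p$ and $\eta$ are Lipschitz functions of $\theta$ and the $c$ numbers $\tau_C$. For $j\notin J$ we have
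$$\xi_j=\theta_j-(1-\rho)\Phi_j(z,p,\theta),$$
and the only undetermined coordinates of $z$ that enter are those in $Z_0$.

Thus the $n+k-|J|$ numbers $(\eta,(\xi_j)_{j\notin J})$ are a locally Lipschitz function of $k+c+|Z_0|$ real parameters. If (2) fails, there are fewer parameters than numbers, and $(\eta,\xi)$ lies in a set of measure zero. This proves the claim. Choose $(\eta,\xi)$ outside all these null sets.

*Step 3: there are few blocks.* The vectors $t^i$ have $2n$ coordinates in total. Call $y_e$ *pinned* if $z_e>0$, and call $s_e$ *pinned* if $z_e<1$. By (1) and the choice of $z$, every pinned coordinate equals $1-\epsilon$. Exactly $n-|Z|$ coordinates are not pinned.

The coordinates in a block $C$ have an integer sum, whereas $|C|(1-\epsilon)$ is not an integer. So every block contains an unpinned coordinate, and $c\le n-|Z|$. Together with (2), this gives
$$n\le c+\nu\le n-|Z|+\nu\le n .$$
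Equality holds throughout. Hence $\nu=|Z|$, which says that $Z$ is matchable. Also $c=n-|Z|$. Since blocks are disjoint, every unpinned coordinate lies in a block whose other coordinates are all pinned.

*Step 4: rounding.* An unpinned coordinate in block $C$ is congruent to $(|C|-1)\epsilon$ modulo 1. By (1) it lies in $[0,1-\epsilon]$, so it equals $(|C|-1)\epsilon$.

Let $u^i$ be the indicator vector of agent $i$'s pinned coordinates. Then $\|t^i-u^i\|_1\le2n\epsilon<1$. A convex combination of 0–1 vectors other than $u^i$ is at $\ell_1$-distance at least 1 from $u^i$. Therefore $u^i$ is the holding vector of a demanded bundle. That bundle consists of her purchases with $z_e>0$ and her sales with $z_e=1$. This is statement 2 for the perturbed market. Statement 4 holds there because $s_e<1$ for every $e$.

Finally, let $\rho\to0$. Pass to a subsequence on which $I$, $Z$ and the demanded families are constant and $(p,z,\theta)$ converges. By continuity, those bundles are still demanded in the limit, and $\theta=\Phi(z,p,\theta)$. □

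The bound $k$ cannot be lowered. Take $k$ unrelated trades with $\theta_j=z_j$. Let trade $j$ be worth $1-2\theta_j$ to its buyer and 0 to its seller. If $z_j=1$, no price makes both accept. If $z_j=0$, no price makes both decline. So all $k$ trades lie in $Z$.

## 4 Side Constraints

In this section we obtain side constraints as a special case of outcome-dependent valuations.

### 4.1 Budgets at Market Prices

A budget restricts spending at prices that are themselves being determined. An exact equilibrium can fail to exist with one item and two bidders who have equal budgets.

**Theorem 4.1** *Suppose that each item is available in one unit, and that each bidder $i$ has a real-valued substitutes valuation on all sets of items and a budget $B_i>0$. Then there are item prices $p\ge0$ and disjoint bundles $I_i$ such that:*

1. *Every unsold item has price zero, and $p(I_i)\le B_i$ for every $i$.*
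2. *Each bidder has a bundle $U_i\supseteq I_i$, with at most one additional item, such that*
$$v_i(U_i)-p(U_i)\ge v_i(S)-p(S)\qquad\text{whenever } p(S)\le B_i .$$

PROOF. Create one trade for each bidder and item. Give each item a seller who has value zero and can make at most one sale.

Give bidder $i$ a statistic $\theta_i\in[0,1]$, whose scope is her own trades, and the valuation $\theta_iv_i$. Let $m_i=\sum_{e\in E_i}p_ez_e$. Define $\Phi_i$ to be the point of $[0,1]$ nearest to $\theta_i+B_i-m_i$.

Apply Theorem 3.1. By statement 4, all trades of an item have the same nonnegative price. If the item is unsold, its seller demands the empty bundle, so that price is zero.

Let $I_i$ and $U_i$ be the items of bidder $i$'s trades in $I$ and in $I\cup Z$. The scopes are disjoint, so $|U_i\setminus I_i|\le1$. Also $p(I_i)\le m_i\le p(U_i)$.

If $\theta_i=0$, the fixed point equation gives $m_i\ge B_i>0$. But a bidder with zero valuation demands only bundles of price zero. So $\theta_i>0$, and the equation gives $m_i\le B_i$.

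If $\theta_i=1$, then $U_i$ is optimal among all bundles. Otherwise $m_i=B_i$, and every affordable $S$ has $p(S)\le p(U_i)$. Since $U_i$ is demanded under $\theta_iv_i$,
$$v_i(U_i)-v_i(S)\ge\frac{p(U_i)-p(S)}{\theta_i}\ge p(U_i)-p(S).\qquad\square$$

### 4.2 Linear Side Constraints

Let valuations now be fixed. Let $A$ be a real $k\times n$ matrix with columns $a_e$ and entries $A_{je}$. Each row is a total that the side constraints refer to, such as the dollar volume of a class of bids. Its scope $T_j$ is its support. Let $d_j$ be the number of rows, including row $j$, whose scopes meet $T_j$. A matchable set has at most $d_j$ trades in $T_j$.

For a market share constraint, one should take as rows the totals of the separate classes, rather than the share inequality itself. Disjoint classes then have $d_j=1$.

**Definition 5 (CONTINUOUS OUTCOME)** *A vector $x\in[0,1]^E$ is a* continuous outcome *if every agent has a lottery over her feasible bundles that contains each $e\in E_i$ with probability $x_e$. Its surplus $W(x)$ is the largest total expected value of such lotteries.*

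For an outcome $I$, this gives $W(\mathbf 1_I)=\sum_iv_i(I\cap E_i)$. Let $\beta\ge0$ bound $v_i(S)-v_i(S\setminus\{e\})$ over all agents, feasible bundles, and purchases $e\in S$. Let $\sigma\ge0$ be the same bound for sales. When selling is costly, we can take $\sigma=0$.

*Re-weighting by $\lambda\in\mathbb R^k$* means adding $\lambda\cdot a_e$ to the buyer's value for each trade $e$.

**Theorem 4.2** *In a market with substitutes valuations, let $x$ be any continuous outcome. There are weights $\lambda$, prices $p$, an outcome $I$, and a matchable set $Z$ disjoint from $I$, such that:*

1. *After re-weighting by $\lambda$, each agent demands her sales in $I$ together with her purchases in $I\cup Z$.*
2. *For every row $j$,*
$$|(Ax)_j-(A\mathbf 1_I)_j|\le2d_j\max_e|A_{je}|.$$
*If the row is nonnegative, then also $(A\mathbf 1_I)_j\le(Ax)_j$.*
3. *$W(\mathbf 1_I)\ge W(x)-|Z|(\beta+\sigma)$.*

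Take $x$ to be optimal subject to the side constraints. Upper limits on nonnegative totals, such as the pay-as-bid budgets of [24], are then met exactly. A lower limit whose scope meets no other scope is missed by at most two trades.

PROOF. Let $\Delta$ be the convex hull of the indicator vectors of matchable sets. Subsets of matchable sets are matchable. So $\Delta$ contains every vector in $[0,1]^E$ that is supported on a matchable set. Put
$$X=\{A(x-r):r\in\Delta\},$$
and let $\operatorname{proj}$ be Euclidean projection onto this compact convex set.

Fix $\mu>0$. Use the statistics $\theta=Az$, with $\Theta$ a box containing their range. In state $\theta$, re-weight by
$$\lambda(\theta)=\mu(\operatorname{proj}(\theta)-\theta).$$
This is Lipschitz and preserves substitutes, so Theorem 3.1 applies. Write $U=I\cup Z$, and let $S_i$ be the demanded bundles in its statement 2.

Each agent likes $S_i$ at least as much as her lottery for $x$. We add these inequalities. All payments cancel except those for $Z$, which gives
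$$\sum_iv_i(S_i)-p(Z)\ge W(x)+\lambda\cdot A(x-\mathbf 1_U). \tag{3}$$

Since $\mathbf 1_U-z\in\Delta$, the point $w=A(x-\mathbf 1_U+z)$ belongs to $X$. The projection inequality gives $\lambda\cdot(w-\operatorname{proj}(\theta))\ge0$. Hence
$$\lambda\cdot A(x-\mathbf 1_U)=\lambda\cdot(w-\theta)\ge\mu\operatorname{dist}(\theta,X)^2. \tag{4}$$

By statement 4 of Theorem 3.1, each trade $e$ lies in a bundle demanded by its seller. She does not gain by cancelling it, so $p_e\ge-\sigma$. Removing a trade of $Z$ from its buyer's bundle costs at most $\beta$. Therefore (3) and (4) imply
$$W(\mathbf 1_I)\ge W(x)-|Z|(\beta+\sigma)+\mu\operatorname{dist}(Az,X)^2 .$$
This proves statement 3. Since $W$ is bounded, it also shows that $\operatorname{dist}(Az,X)\to0$ as $\mu\to\infty$.

Pass to a subsequence on which $I$ and $Z$ are constant and $z$ converges. Any member of the subsequence supplies $\lambda$ and $p$ for statement 1. The limit $z$ satisfies $Az=A(x-r)$ for some $r\in\Delta$. Thus
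$$A(x-\mathbf 1_I)=A(r+r'),\qquad\text{where } r'=z-\mathbf 1_I\in\Delta .$$
Each of $r$ and $r'$ is nonnegative and has sum at most $d_j$ on $T_j$. Statement 2 follows. □

### 4.3 Limits of the Guarantees

**Proposition 4.3** *The factor 2 in statement 2 of Theorem 4.2 cannot be reduced. The loss $k(\beta+\sigma)$ in statement 3 can be unavoidable. Both hold with unit-demand bidders and disjoint scopes.*

PROOF. For the first claim, take $N$ submarkets, each with two bidders and two items. Each has two *straight* trades, forming one perfect assignment, and two *crossed* trades, forming the other. Row $h\ge1$ counts the straight trades of submarket $h$. Row 0 counts all crossed trades.

Put weight $N/(N+1)$ on straight trades and $1/(N+1)$ on crossed trades. Every row then totals $2N/(N+1)$. A crossed trade excludes both straight trades of its submarket, so every outcome has total zero in some row. Let $N\to\infty$.

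For the second claim, take $k$ submarkets. In each, $N$ bidders and $N$ items are joined by a cycle of $2N$ trades, each worth 1 to its buyer. Thus $\beta=1$ and $\sigma=0$. Row $h$ counts every second trade of cycle $h$, and $x$ is $1/2$ everywhere.

An outcome that sells all items of a submarket has total 0 or $N$ in its row, against the target $N/2$. For $N>4$, any outcome satisfying statement 2 therefore loses a trade in every submarket. □

The second example shows that the market must be able to leave items unsold.

The substitutes assumption is also needed. Suppose that a bidder may buy any subset of $N$ red items or any subset of $N$ blue items, but may not mix colors. A continuous outcome gives her $N/2$ of each color. Every outcome misses one of these two totals by $N/2$.

## 5 Clearing in Polynomial Time

In this section we replace the fixed point by an algorithm. We assume rational data and a bound on the encoding length of the values. We also assume a *demand oracle*, which returns a demanded bundle and its value at given prices. For substitutes valuations, this oracle can be implemented with polynomially many value queries [21].

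**Theorem 5.1** *In a market with substitutes valuations, suppose that some continuous outcome satisfies $Ax\le b$. A deterministic polytime algorithm finds such an $x$ of maximum surplus, together with weights $\lambda$, prices $p$, bundles $S_i$, and a set $R\subseteq E$, with the following properties. Let $I$ be the set of trades that lie in the bundles of both of their parties.*

1. *After re-weighting by $\lambda$, each agent $i$ demands $S_i$. Every trade in the bundle of only one party belongs to $R$.*
2. *$R$ is a union of $O(\log n)$ matchable sets.*
3. *For every row $j$,*
$$|(Ax)_j-(A\mathbf 1_I)_j|\le\sum_{e\in R}|A_{je}|=O(d_j\log n)\max_e|A_{je}| .$$
4. *$\sum_iv_i(S_i)\ge W(x)$. Hence $W(\mathbf 1_I)\ge W(x)-|R|\max\{\beta,\sigma\}$.*

PROOF. The continuous problem is a linear program over the agents' lotteries. The demand oracle separates its dual, so the ellipsoid method [12] gives an optimal $x$ and dual values $p,\lambda$. By complementary slackness, every lottery uses only bundles demanded at $p$ after re-weighting by $\lambda$.

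Let $Q_i$ be the corresponding demand polytopes. As before, write a point $t\in\prod_iQ_i$ in buyer coordinates $y_e$ and seller coordinates $s_e$. Start from $y=x$ and $s=\mathbf 1-x$.

An agent is indifferent among her demanded bundles, so her value is affine on $Q_i$. The total value is therefore an affine function of $t$, initially equal to $W(x)$.

*Moves.* We maintain a set $R$ of *released* trades, initially empty. Let $F$ be the smallest face of $\prod_iQ_i$ that contains $t$. A *move* replaces $t$ by a vertex of maximum total value in
$$\Big\{t'\in F:\ y'_e+s'_e=1\ \ (e\notin R),\quad \sum_{e\notin R}a_ey'_e=\sum_{e\notin R}a_ey_e\Big\}.$$
We begin with a move. Each subsequent *round* releases some trades and then makes a move. We stop when $t$ is integral, and read the bundles $S_i$ from it.

Statement 1 then holds. Moves never lower the total value, which gives statement 4. If $r_e$ is the value of $y_e$ when $e$ is released, then throughout the algorithm
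$$Ax=\sum_{e\notin R}a_ey_e+\sum_{e\in R}a_er_e .$$
This gives the inequality in statement 3. It remains to choose the released trades so that statement 2 holds.

*The graph.* Apply Lemma 2.1 to the smallest face of $Q_i$ containing $t^i$. The integral coordinates are exactly the singleton blocks. Partition agent $i$'s fractional coordinates into *nodes*: one for each larger block, and one for all remaining coordinates, if there are any.

When the face shrinks, every old block is a union of new blocks. So nodes can split or lose coordinates, but they never merge.

Build a multigraph $H$ on these nodes. An unreleased fractional trade is a *real edge*, directed from its seller's node to its buyer's node. A fractional coordinate of a released trade is a *stub*, directed into its node from a new leaf. Releasing a trade thus replaces a real edge by two stubs. A move only splits nodes and removes edges.

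*Claim.* After a move, let $H'$ be a union of components of $H$ whose real edges have their columns $a_e$ in a subspace $\Lambda$. Then:

- (a) The nodes of degree at least 3 in $H'$ have total degree at most $6\dim\Lambda$.
- (b) If $H'$ has no such nodes, it has at most $\dim\Lambda$ components.

To prove the claim, consider real-valued flows $\delta$ on $H'$ that are conserved at every node of degree at least 2. Such a flow changes $y_e$ by $\delta_e$ and $s_e$ by $-\delta_e$ on real edges, and it changes the coordinate of each stub by the flow on that stub. It preserves all block sums.

If the sum of $\delta_ea_e$ over real edges were zero for some $\delta\ne0$, we could perturb $t$ in both directions within the polytope of the move. This is impossible at a vertex. So the space of flows injects into $\Lambda$.

Suppose that $H'$ has $m$ edges and $q$ nodes of degree at least 2. The flow space has dimension at least $m-q$, so
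$$\sum_{\deg v\ge2}(\deg v-2)\le2(m-q)\le2\dim\Lambda .$$
Since $\deg v\le3(\deg v-2)$ when $\deg v\ge3$, this proves (a). Every path or cycle carries a nonzero flow, which proves (b).

*A round.* Mark some nodes, including all nodes of degree at least 3, and order them. Start with twelve empty sets $Y_1,\dots,Y_{12}$. From each marked node in turn, walk outward along each incident edge, continuing through unmarked nodes of degree 2. On meeting a real edge $e$, do the following:

- If $e$ is already in some $Y_h$, end the walk.
- Otherwise, if $a_e$ is outside the span of the columns of some $Y_h$, add $e$ to that set and end the walk.
- Otherwise, *pass* $e$ and continue.

A walk also ends at a leaf or a marked node. After all walks, release $Y_1\cup\dots\cup Y_{12}$ and make a move.

Each $Y_h$ has linearly independent columns. It is therefore matchable, by a nonzero term of a nonzero maximal minor. So it suffices to finish in $O(\log n)$ rounds.

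We use two facts. First, after $w$ walks some $Y_h$ has at most $w/12$ members. The columns of all edges passed so far lie in its span, which has dimension at most $w/12$. Second, just after the release, every real edge in a component containing a marked node is a passed edge.

*Phase 1.* While there are nodes of degree at least 3, mark exactly those. If their total degree is $D$, there are $D$ walks. After the move, any node of degree at least 3 descends from a marked node. By the two facts and (a), the new total degree of such nodes is at most $6D/12=D/2$. Initially $D\le2n$, so this phase takes $O(\log n)$ rounds.

*Phase 2.* Now all components are paths or cycles. The *length* of a component is its number of real edges. By (b) with $\Lambda=\{0\}$, every length is positive. Order the components by length, $\ell_1\ge\ell_2\ge\cdots$, and put $\Psi=\sum_h\ell_h^2$.

Mark one node of each path and two nodes of each cycle. Choose them so that a component of length $\ell$ is divided into stretches of at most $\lceil\ell/2\rceil$ real edges. Process the components in order. Each needs at most four walks.

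After the release, a piece with no marked node lies in a stretch that has lost a real edge. Its length is at most $\lceil\ell/2\rceil-1\le\ell/2$. These pieces, and their descendants after the move, therefore contribute at most $\Psi/2$ to the new sum of squares.

Next consider the pieces with marked nodes that come from the first $h$ components. Their real edges were passed in the first $4h$ walks. By (b), they have at most $h/3$ descendant components after the move.

List the descendants of all marked pieces in the order of their original components. The $g$th one comes from a component numbered at least $3g$, so its length is at most $\ell_{3g}$. These descendants contribute at most $\sum_g\ell_{3g}^2\le\Psi/3$.

Each round thus replaces $\Psi$ by at most $5\Psi/6$. Initially $\Psi\le n^2$. After $O(\log n)$ rounds $H$ is empty, so $t$ is integral.

*Running time.* We can optimize over $Q_i$ and its faces by querying the demand oracle at slightly perturbed prices. Separation, line search, and moves are then polytime [12]. The smallest face containing $t^i$, and its blocks, are found by testing which unit vectors and differences of unit vectors are feasible directions in both signs.

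Finally, each new vertex solves a linear system whose coefficients have polynomial size, independent of the round. Only the right-hand side depends on the previous point. So each move multiplies the common denominator by an integer of polynomial size, and all numbers have polynomial length. □

## 6 Conclusions and Future Research

In markets with substitutes and cancellable trades, the cost of indivisibility is governed by the number of constraints and statistics, and by how their scopes overlap. Each statistic leaves at most one trade uncleared. This gives equilibrium up to one item per bidder under budgets. It also shows that re-weighting bids can stand in for linear side constraints, up to the additive errors of Theorem 4.2.

We do not know whether the logarithmic factor in Theorem 5.1 can be removed in polytime. We also have no efficient algorithm for the prices in Theorem 4.1. Our guarantees do not cover bids with general complementarities, or a limit on the number of winners. It would be interesting to find what holds in those settings.
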